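# One-Sided Dynamics and Near-Optimal Algorithms for Saddle-Point Problems with Nonconvex–Nonconcave Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\min_x\max_y f(x)+\Psi(x,y)-g(y)$ in real Hilbert spaces. The functions $f,g$ are convex, all gradients are globally Lipschitz with known constants, and only the sum is assumed convex–concave. We determine, up to logarithmic factors, all budgets of evaluations of $\nabla f,\nabla g,\nabla_x\Psi,\nabla_y\Psi$ that suffice to solve this problem. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms in sufficiently high dimension. A consequence is a dichotomy for problems with a saddle point in a given ball. If $\Psi$ is convex in $x$ *or* concave in $y$, then $\widetilde O(\varepsilon^{-1/2})$ evaluations of $\nabla f$ and $\nabla g$ give stationarity residual $\varepsilon$. If both properties may fail by any fixed positive amounts, then $\Omega(\varepsilon^{-1})$ such evaluations are needed in the worst case, even when evaluations of $\nabla\Psi$ are free. The algorithms derive from an inertial system with Hessian-driven damping in only one equation. The lower bounds use a piecewise quadratic coupling whose gradients do not reveal the variables that it connects.

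**Keywords.** Nonlinear saddle-point problems, Tikhonov regularization, inexact primal–dual algorithm, oracle complexity, minimum-norm saddle point

## 1 Introduction

This paper concerns the cost of solving
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\mathcal L(x,y),\qquad \mathcal L(x,y):=f(x)+\Psi(x,y)-g(y),\tag{1}$$
where $\mathcal X,\mathcal Y$ are real Hilbert spaces. We write $z=(x,y)$ and $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$, and call $\mathcal R(z)=\|F(z)\|$ the stationarity residual. Following Li and Xiao [1], we require $\mathcal L$, but not $\Psi$, to be convex–concave. Since we count gradients, we replace their local Lipschitz condition by a global one.

**Assumption 1.1.** Constants $L_f,L_g,L_x,L_y,M>0$, $0\le\rho_x\le\min\{L_f,L_x\}$ and $0\le\rho_y\le\min\{L_g,L_y\}$ are given, and the following hold.

1. The functions $f,g$ are convex, with $L_f$- and $L_g$-Lipschitz gradients, and $\mathcal L$ is convex–concave.
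2. The function $\Psi$ is $C^1$. The map $\nabla_x\Psi$ is $L_x$-Lipschitz in $x$ and $M$-Lipschitz in $y$. The map $\nabla_y\Psi$ is $L_y$-Lipschitz in $y$ and $M$-Lipschitz in $x$.
3. The function $\Psi+\frac{\rho_x}2\|x\|^2-\frac{\rho_y}2\|y\|^2$ is convex–concave.

We call $\rho_x,\rho_y$ the *defects* of the coupling. When they take their largest permitted values, item 3 follows from items 1 and 2.

Put $\|z\|_{a,b}^2=a\|x\|^2+b\|y\|^2$. For $\mu=(\mu_x,\mu_y)$ with positive entries, let $z_\mu$ be the unique saddle point of
$$\mathcal L(x,y)+\tfrac{\mu_x}2\|x\|^2-\tfrac{\mu_y}2\|y\|^2.\tag{2}$$
If (1) has saddle points, $z^*=(x^*,y^*)$ denotes the one of minimum norm.

An *algorithm* knows the constants and learns about the problem only through the oracles $\nabla f,\nabla g,\nabla_x\Psi,\nabla_y\Psi$, which we index by $f,g,x,y$. Its choices may be any measurable functions of earlier answers and a random seed. It has *budget* $N=(N_f,N_g,N_x,N_y)$ if it never calls oracle $i$ more than $N_i<\infty$ times.

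### 1.1 Motivation and related works

For bilinear coupling, inertial primal–dual dynamics with extrapolation give an $O(t^{-2})$ gap [2, 3, 4]. He [5] studies accelerated dynamics for nonlinear inequality constraints. For (1), Li and Xiao [1] combine critical Tikhonov regularization with a Hessian-driven term of the kind used in Fast OGDA [6]. They obtain an $O(k^{-2})$ residual and strong convergence to $z^*$. Each of their iterations solves an increasingly ill-conditioned subproblem containing $f$ and $g$. This raises the question of whether the rate $k^{-2}$ can be had for about $k$ evaluations of $\nabla f$ and $\nabla g$.

When $\Psi$ is itself convex–concave, acceleration with respect to $f$ and $g$ is known, through accelerated mirror-prox and sliding methods [7, 8, 9]; see also [10] for several blocks. The assumption of [1] is weaker, and its examples $\sum\sin x_i\sin y_i$ and $\sum\tanh x_i\tanh y_i$ are neither convex in $x$ nor concave in $y$. In this generality one can use the nonmonotone sliding method of Kovalev et al. [11] or the method of Wang and Li [12]. Both give order $\varepsilon^{-1}$ for the objective gradients.

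Zhang et al. [13] proved lower bounds for bilinear coupling. The recent paper [14] shows that the larger bound of [12] is tight, up to logarithms, for a single gradient oracle and general coupling. Distributed partial-gradient oracles are studied in [15]. A single-oracle bound does not decide our question, because a hard convex–concave function can be placed entirely in $\Psi$. To our knowledge, the effect of the defects has not been determined before.

Several of our tools come from earlier work. Nested accelerated proximal steps ending in decoupled best responses are due to [12], building on [16, 17]; see also [18]. Our step uses the contraction of the argument from [19], an energy related to the excessive gap technique [20], and a relative residual test in the spirit of [1, 21]. For the lower bounds we use the classical chains of [13, 22], the insertion of slow quadratic chains from [23], and flat regions with random directions from [24].

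### 1.2 Main contributions

Define
$$\kappa_f=\frac{L_f}{\mu_x},\quad\kappa_x=\frac{L_x}{\mu_x},\quad r_x=\frac{\rho_x}{\mu_x},\quad\kappa_g=\frac{L_g}{\mu_y},\quad\kappa_y=\frac{L_y}{\mu_y},\quad r_y=\frac{\rho_y}{\mu_y},\quad m=\frac M{\sqrt{\mu_x\mu_y}}.$$
We always take $\mu$ small enough that $m\ge1$ and all $\kappa_i\ge1$. Let $\Lambda=m+\sum_i\kappa_i$. The notation $\widetilde O$ hides an absolute constant and a fixed power of $\ln\Lambda$.

For a budget $N$, let $s_i=N_i/\sqrt{\kappa_i}$ be its ratio to the accelerated count. We call $N$ *admissible* if
$$\begin{aligned}
&\text{(A0)}\quad s_f,s_g,s_x,s_y\ge1\ \text{ and }\ N_x,N_y\ge m;\\
&\text{(A1)}\quad s_xs_y\ge m;\\
&\text{(A2)}\quad s_fs_y\ge m\ \text{ or }\ s_y^2\ge r_x;\\
&\text{(A3)}\quad s_xs_g\ge m\ \text{ or }\ s_x^2\ge r_y;\\
&\text{(A4)}\quad s_fs_g\ge m\ \text{ or }\ s_g^2\ge r_x\ \text{ or }\ s_f^2\ge r_y.
\end{aligned}$$
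Conditions (A2)–(A4), which describe the price of the defects, are our main subject. Under Assumption 1.1 we prove the following.

**(a)** We give a dynamical system and an inexact algorithm that accelerate both players when just one defect vanishes (Theorems 2.2 and 3.1).

**(b)** Admissibility characterizes the complexity of (2). An admissible budget, multiplied by $\widetilde O(\ln(1/\nu))$, gives relative accuracy $\nu$ (Theorem 3.3). Conversely, let $\nu\le e^{-8}$. If a randomized algorithm with budget $N$ gives this accuracy in every finite dimension, then $CN/\ln(1/\nu)$ is admissible, where $C$ is absolute (Theorem 4.5).

**(c)** Suppose that $\|z^*\|\le R$ and $\varepsilon/R$ is small. When evaluations of $\nabla\Psi$ are free, the optimal worst-case value of $N_f+N_g$ for reaching $\mathcal R\le\varepsilon$ is, up to logarithmic factors,
$$\sqrt{\frac{(L_f+L_g)R}{\varepsilon}}+\frac R\varepsilon\sqrt{\min\Big\{L_f\rho_y,\ L_g\rho_x,\ M\sqrt{L_fL_g}\Big\}}\tag{3}$$
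(Corollary 4.7). Thus the accelerated order is attainable exactly when $\rho_x\rho_y=0$.

### 1.3 Organization

Section 2 treats the dynamical system. Section 3 develops its discrete counterpart and proves the upper bounds. Section 4 proves the lower bounds and derives (3).

## 2 Convergence Analysis of a One-Sided Dynamical System

Suppose that $\rho_y=0$; the case $\rho_x=0$ follows by exchanging the players. For $t\ge t_0>0$, put $v=y+\frac t2\dot y$ and consider
$$\left\{\begin{aligned}
&\ddot x+\tfrac3t\dot x+\nabla f(x)+\nabla_x\Psi(x,v)=0,\\
&\ddot y+\tfrac3t\dot y+\nabla g(y)-\nabla_y\Psi(x,v)-\tfrac t2\tfrac{\mathrm d}{\mathrm dt}\nabla_y\Psi(x,v)=0.
\end{aligned}\right.\tag{4}$$
A solution is a $C^1$ curve with locally Lipschitz derivative that satisfies (4) almost everywhere.

For bilinear $\Psi$ this is the extrapolated system of [3, 4] with damping $3/t$. In contrast to [1], no derivative of $\nabla f$ or $\nabla g$ occurs. Moreover, $f$ and $\Psi$ are evaluated at the same primal point, so only their sum has to be convex in $x$.

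**Proposition 2.1.** *Under Assumption 1.1 with $\rho_y=0$, system (4) has a unique global solution for all initial positions and velocities.*

*Proof.* Let $K=f+\Psi$, $u=x+\frac t2\dot x$ and $q=v-\frac{t^2}4\nabla_y\Psi(x,v)$. For fixed $(t,x)$, the map $v\mapsto q$ is Lipschitz and $1$-strongly monotone, so it has an inverse $v=V(t,x,q)$. By strong monotonicity, $V$ is locally Lipschitz, and it is $1$-Lipschitz in $q$ and $Mt^2/4$-Lipschitz in $x$. With $v=V(t,x,q)$, system (4) is equivalent to
$$\dot x=\tfrac2t(u-x),\quad\dot y=\tfrac2t(v-y),\quad\dot u=-\tfrac t2\nabla_xK(x,v),\quad\dot q=-\tfrac t2\nabla g(y).\tag{5}$$
The right-hand side is globally Lipschitz in the state, uniformly on bounded time intervals. The Cauchy–Lipschitz theorem applies. ∎

**Theorem 2.2.** *Under the same assumptions, for each solution and each bounded set $B\subset\mathcal X\times\mathcal Y$ there is $C_B$ such that*
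$$\sup_{(\xi,\eta)\in B}\big[\mathcal L(x(t),\eta)-\mathcal L(\xi,y(t))\big]\le C_B\,t^{-2}\qquad(t\ge t_0).$$

*Proof.* Put $p=\nabla_y\Psi(x,v)$ and
$$\mathcal E=\tfrac{t^2}4\big[K(x,v)+\langle p,\eta-v\rangle-g(\eta)-\mathcal L(\xi,y)\big]+\tfrac12\|u-\xi\|^2+\tfrac12\|v-\eta\|^2.$$
Differentiate using (5). The terms containing $\frac{\mathrm d}{\mathrm dt}(t^2p)$ cancel, and almost everywhere
$$\begin{aligned}\tfrac2t\dot{\mathcal E}={}&\big[K(x,v)+\langle\nabla_xK(x,v),\xi-x\rangle\big]-\big[K(\xi,y)+\langle\nabla_yK(\xi,y),v-y\rangle\big]\\&+\big[g(y)+\langle\nabla g(y),\eta-y\rangle-g(\eta)\big].\end{aligned}$$
The first bracket is at most $K(\xi,v)$, the second is at least $K(\xi,v)$, and the third is nonpositive. Hence $\mathcal E$ is nonincreasing. Finally, $K(x,v)+\langle p,\eta-v\rangle\ge K(x,\eta)$, and $\mathcal E(t_0)$ is bounded on $B$. ∎

## 3 An inexact primal–dual algorithm

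We now give a strongly convex discrete counterpart of (4). Let $H(x,y)=K(x,y)-h(y)$, where $K$ is $\alpha$-strongly convex in $x$ and $\beta$-strongly concave in $y$, and $h$ is convex.

> **Algorithm 1.** Choose $0<\tau\le3/5$ and $(x_0,v_0)$. Set $u_0=x_0$, $y_0=v_0$ and $\lambda=\alpha(\tau^{-2}-1)$. For $k=0,1,\dots$:
>
> **Step 1.** Compute $p_k=\nabla_yK(x_k,v_k)$. Set $\bar z_k=((1-\tau)x_k+\tau u_k,\ v_k)$ and
> $$H_k(x,v)=K(x,v)+\frac\lambda2\Big\|x-\frac{x_k+\tau u_k}{1+\tau}\Big\|^2-(1-\tau)\langle p_k,v\rangle-h\big((1-\tau)y_k+\tau v\big).$$
> **Step 2.** Find $z=(x_{k+1},v_{k+1})$ such that
> $$\|\nabla H_k(z)\|_{\tau^2/\alpha,\,1/\beta}\le\sqrt{\tau/5}\;\|z-\bar z_k\|_{\alpha/\tau^2,\,\beta}.\tag{6}$$
> **Step 3.** Set $u_{k+1}=\big(x_{k+1}-(1-\tau)x_k\big)/\tau$ and $y_{k+1}=(1-\tau)y_k+\tau v_{k+1}$.

The subproblem is easier than $H$ in two respects. Its primal modulus is larger by the factor $\tau^{-2}$, and the curvature of $h$ is smaller by the same factor. The next theorem shows that the two gains together cost only about $1/\tau$ iterations.

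**Theorem 3.1.** *Let $\nabla K$ and $\nabla h$ be $\Gamma$-Lipschitz from $\|\cdot\|_{\alpha,\beta}$ to its dual norm, where $\Gamma\ge1$. Let $\hat z=(\hat x,\hat y)$ be the saddle point of $H$. Then*
$$\|(x_k,v_k)-\hat z\|_{\alpha,\beta}^2\le5\Gamma(1-\tau/2)^k\,\|(x_0,v_0)-\hat z\|_{\alpha,\beta}^2.$$

*Proof.* Subtracting the same affine function of $y$ from $K$ and $h$ changes $H_k$ only by a constant. We may therefore assume that $K,\nabla K$ vanish at $\hat z$ and that $h,\nabla h$ vanish at $\hat y$. In particular, $h\ge0$. Define
$$U_k=K(x_k,v_k)+\langle p_k,\hat y-v_k\rangle,\qquad\mathcal E_k=U_k+h(y_k)+\tfrac\alpha2\|u_k-\hat x\|^2.$$
Then
$$U_k\ge K(x_k,\hat y)+\tfrac\beta2\|v_k-\hat y\|^2\ge\tfrac12\|(x_k,v_k)-\hat z\|^2_{\alpha,\beta}.\tag{7}$$
The Lipschitz bounds give $\mathcal E_0\le\frac52\Gamma\|(x_0,v_0)-\hat z\|^2_{\alpha,\beta}$.

We omit the index $k$ and mark the index $k+1$ by $+$. Put $\xi=\nabla_xK(x^+,v^+)$ and
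$$e_x=\tau\xi+\alpha\big(u^+-(1-\tau)u-\tau x^+\big),\qquad e_y=p^+-(1-\tau)p-\tau\nabla h(y^+).$$
Then $\nabla H_k(x^+,v^+)=(e_x/\tau,e_y)$. Hence (6) reads
$$\|(e_x,e_y)\|_{1/\alpha,1/\beta}\le\sqrt{\tau/5}\,\Delta,\qquad\Delta:=\|(u^+-u,v^+-v)\|_{\alpha,\beta}.$$

Strong concavity gives $U\ge K(x,v^+)+\langle p,\hat y-v^+\rangle+\frac\beta2\|v^+-v\|^2$. Therefore
$$U^+-(1-\tau)U\le K(x^+,v^+)-(1-\tau)K(x,v^+)+\langle\tau\nabla h(y^+)+e_y,\hat y-v^+\rangle-\tfrac{(1-\tau)\beta}2\|v^+-v\|^2.$$
Since $\tau(\hat y-v^+)=\tau\hat y+(1-\tau)y-y^+$, convexity of $h$ gives
$$\tau\langle\nabla h(y^+),\hat y-v^+\rangle\le(1-\tau)h(y)-h(y^+).$$
Strong convexity of $K(\cdot,v^+)$ and $K(\hat x,v^+)\le0$ give
$$K(x^+,v^+)-(1-\tau)K(x,v^+)\le\tau\langle\xi,u^+-\hat x\rangle-\tfrac{\tau\alpha}2\|x^+-\hat x\|^2.$$
Finally, $\tau\xi-e_x=\alpha(1-\tau)(u-u^+)+\alpha\tau(x^+-u^+)$, so polarization yields
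$$\langle\tau\xi-e_x,u^+-\hat x\rangle\le\tfrac\alpha2\Big[(1-\tau)\big(\|u-\hat x\|^2-\|u^+-u\|^2\big)+\tau\|x^+-\hat x\|^2-\|u^+-\hat x\|^2\Big].$$
Adding these four inequalities, we obtain
$$\mathcal E^+\le(1-\tau)\mathcal E-\tfrac{1-\tau}2\Delta^2+\langle e_x,u^+-\hat x\rangle+\langle e_y,\hat y-v^+\rangle.$$
By (7), the last two terms sum to at most $\sqrt{\tau/5}\,\Delta\sqrt{2\mathcal E^+}\le\frac15\Delta^2+\frac\tau2\mathcal E^+$. Since $\tau\le3/5$, we get $(1-\tau/2)\mathcal E^+\le(1-\tau)\mathcal E$. Thus $\mathcal E^+\le(1-\tau/2)\mathcal E$, and (7) gives the claim. ∎

We apply Algorithm 1 recursively. Rescale $x$ and $y$ so that $\mu=(1,1)$. Let $a,b\ge1$, $0\le\ell_f\le\kappa_f$ and $0\le\ell_g\le\kappa_g$. A problem has *type* $(a,b,\ell_f,\ell_g)$ if it is $a/2$-strongly convex, $b/2$-strongly concave, and of the form
$$H=\tilde f(x)+\Psi(x,y)-\tilde g(y)+\tfrac a2\|x\|^2-\tfrac b2\|y\|^2+\text{a known affine function}.$$
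Here $\tilde f=0$ if $\ell_f=0$. Otherwise $\tilde f(x)=f(c+\vartheta x)$, with known $c,\vartheta$ and $\vartheta^2\kappa_f\le\ell_f$. The same convention applies to $\tilde g$.

A *solve* is a procedure that halves the $\|\cdot\|_{a,b}$-distance from a given point to the saddle point of $H$.

**Lemma 3.2.** *Consider a problem of type $(a,b,\ell_f,\ell_g)$. The following statements hold, and so do their analogues with the players exchanged.*

*(i) Let $2\le T\le128\Lambda^2$. A solve reduces to $\widetilde O(\sqrt T)$ solves of type $(Ta,b,\ell_f,\ell_g')$ and $\widetilde O(\sqrt T)$ evaluations of $\nabla_y\Psi$ and $\nabla\tilde g$. Here $\ell_g'=\ell_g/T$ if $b\ge2r_y$, and $\ell_g'=\ell_g$ otherwise.*

*(ii) If $a\ge\max\{8\ell_f,2r_x\}$, a solve reduces to one evaluation of $\nabla\tilde f$ and three solves of type $(a,b,0,\ell_g)$.*

*(iii) If $ab\ge64m^2$, a solve can be performed with*
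$$\widetilde O\big(1+\sqrt{\ell_f/a}\big),\quad\widetilde O\big(1+\sqrt{\ell_g/b}\big),\quad\widetilde O\big(1+\sqrt{\kappa_x/a}\big),\quad\widetilde O\big(1+\sqrt{\kappa_y/b}\big)$$
*evaluations of $\nabla\tilde f,\nabla\tilde g,\nabla_x\Psi,\nabla_y\Psi$, respectively.*

*Proof.* (i) Run Algorithm 1 with $\alpha=a/2$, $\beta=b/2$ and $\tau=(2T-1)^{-1/2}$. If $b\ge2r_y$, take $h=\tilde g$; then $K=H+\tilde g$ is $b/2$-strongly concave by item 3 of Assumption 1.1. Otherwise take $h=0$. Since $\lambda=(T-1)a$ and $\tau^2\le1/T$, each $H_k$ has the stated type.

All Lipschitz constants in the weighted norms are $O(\Lambda)$, so $\widetilde O(\sqrt T)$ iterations suffice by Theorem 3.1. Let $D$ be the distance from $\bar z_k$ to the saddle point of $H_k$. After $n\ge1$ solves started at $\bar z_k$, the residual is $O(\Lambda2^{-n}D)$ and the displacement is at least $D/2$. The norms in (6) are within a factor $\sqrt2$ of $\|\cdot\|_{Ta,b}$ and its dual. Thus $n=O(\ln\Lambda)$ guarantees (6).

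(ii) Let the starting point $(x_0,y_0)$ have distance $D$ from the saddle point $\hat z$. Replace $\tilde f$ by its linearization at $x_0$. The new function has type $(a,b,0,\ell_g)$ because $a\ge2r_x$. Its gradient at $\hat z$ has dual norm at most $D/8$. By strong monotonicity, its saddle point is within $D/4$ of $\hat z$. Three solves give a point within $\frac18\cdot\frac54D+\frac14D<\frac12D$ of $\hat z$.

(iii) Replace $H$ by $H(x,y_0)+H(x_0,y)$. Its gradient at $\hat z$ has dual norm at most $mD/\sqrt{ab}\le D/8$, so three solves of the new problem suffice, as in (ii).

The new problem splits into two minimizations. The primal one has the form $\phi_1+\phi_2+\frac a2\|x\|^2$ and is $a/2$-strongly convex. Up to affine terms, $\phi_1,\phi_2$ are $\tilde f$ and $\Psi(\cdot,y_0)$, ordered so that their smoothness bounds satisfy $\ell_1\le\ell_2$.

The argument of (i), with no dual variable and $T=2+16\ell_1/a$, reduces this problem to $\widetilde O(\sqrt T)$ solves with $a$ replaced by $a'=Ta$. In each of them, linearize $\phi_1$ at the starting point. The resulting function is $a'/4$-strongly convex, and the minimizer moves by at most a quarter of the starting distance. So again three halvings suffice.

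For a strongly convex function with condition number $\kappa$, Nesterov's method multiplies the squared distance by at most $(1+\kappa)(1-\kappa^{-1/2})^k$ in $k$ steps [22]. Each halving therefore uses $\widetilde O(1+\sqrt{\ell_2/a'})$ gradients of $\phi_2$. In total, $\nabla\phi_n$ is evaluated $\widetilde O(1+\sqrt{\ell_n/a})$ times for $n=1,2$. The dual minimization is treated in the same way. ∎

It remains to choose the order in which the two regularization parameters $a,b$ are increased. Admissibility provides a suitable order.

**Theorem 3.3.** *Let Assumption 1.1 hold, let $N$ be admissible, and let $0<\nu\le1/2$. A deterministic algorithm with budget $\widetilde O(\ln(1/\nu))\,N$ returns $z$ such that $\|z-z_\mu\|_\mu\le\nu\|z_\mu\|_\mu$.*

*Proof.* Problem (2) has type $(1,1,\kappa_f,\kappa_g)$. It suffices to perform one solve with budget $\widetilde O(1)N$ and to repeat it, starting at $0$.

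Choose powers of two $S_i\in[16s_i^2,32s_i^2]$ and $P\in[64m^2,128m^2]$. Define the nondecreasing functions
$$A(b)=\begin{cases}\min\{S_y,S_g\},&b<2r_y,\\S_y,&b\ge2r_y,\end{cases}\qquad B(a)=\begin{cases}\min\{S_x,S_f\},&a<2r_x,\\S_x,&a\ge2r_x.\end{cases}$$
Starting at $(1,1)$, alternately increase $a$ to $A(b)$ and $b$ to $B(a)$. Along this path $a\le A(b)$ and $b\le B(a)$. After at most four nontrivial segments, the path reaches a point with $a=A(b)$ and $b=B(a)$.

At this point $a=S_j$ and $b=S_i$ for some $i\in\{f,x\}$ and $j\in\{g,y\}$. We can choose the indices so that $i=f$ only if $a<2r_x$, and $j=g$ only if $b<2r_y$. These inequalities exclude the alternatives involving $r_x,r_y$ in the admissibility condition for $(i,j)$. Hence $s_is_j\ge m$, and so $ab\ge P$. Stop the path where $ab=P$.

For $i=f,g$, choose a power of two $P_i\in[8\kappa_iS_i,16\kappa_iS_i]$. If $P_i\le P$, add a vertex where $ab=P_i$. The path now has at most six segments, and each multiplies one coordinate by a factor between $2$ and $P$. Apply Lemma 3.2(i), or its analogue, along each segment. The number of solves required at a vertex $(a,b)$ is then $\widetilde O(\sqrt{ab})$.

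We claim that
$$b\,\ell_f\le\kappa_fS_f\tag{8}$$
at every vertex. While $a<2r_x$, we have $\ell_f=\kappa_f$ and $b\le S_f$. Horizontal segments preserve $b\ell_f$, and so do vertical segments with $a\ge2r_x$. This proves (8).

At the vertex with $ab=P_f$, inequality (8) gives $a\ge8\ell_f$. We also have $a\ge2r_x$, since otherwise $\ell_f=\kappa_f\ge r_x$ would give a contradiction. So Lemma 3.2(ii) removes $f$ there. We remove $g$ in the same way where $ab=P_g$, and apply Lemma 3.2(iii) at the last vertex.

The oracle $\nabla f$ is used only while $ab\le P_f=O(N_f^2)$. If $f$ is still present at the last vertex, that vertex contributes $\widetilde O(\sqrt{ab}+\sqrt{b\ell_f})$ calls. By (8), the total is $\widetilde O(N_f)$ in either case. Since $b\le S_x$, the number of calls to $\nabla_x\Psi$ is
$$\widetilde O\big(\sqrt P+\sqrt{\kappa_xS_x}\big)=\widetilde O(m+N_x)=\widetilde O(N_x).$$
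The other two counts follow by symmetry. ∎

## 4 Lower Complexity Bounds

We continue to assume $\mu=(1,1)$. The hard problem is a chain in which $\Psi$ carries the solution over a long distance, while new variables can be discovered only through slow quadratic terms.

For $z=(x,y)$ and $z'=(x',y')$ in $\mathbb R^2$, put $u=x-x'$, $v=y-y'$ and $d=u-v$. Writing $t_+=\max\{t,0\}$, define
$$\begin{aligned}
\ell(z,z')&=xy'-x'y+(d-x')_+^2-(-d-y')_+^2-\tfrac32d|d|+\tfrac72(u^2-v^2),\\
\psi(z,z')&=\ell(z,z')-\tfrac12(x-8x')^2+\tfrac12(y-8y')^2.
\end{aligned}\tag{9}$$
Both functions have Lipschitz gradients and are positively homogeneous of degree two.

**Lemma 4.1.** *The functions $\ell$ and $\psi+49(x'^2-y'^2)$ are convex in $(x,x')$ and concave in $(y,y')$. Moreover,*
$$\nabla_{z'}\psi(z,0)=0\qquad\text{for all }z\in\mathbb R^2.\tag{10}$$

*Proof.* Fix $(y,y')$. The term $(d-x')_+^2$ is convex. The next two terms of $\ell$ are functions of $u$, with second derivatives at least $-2$ and $-3$. Hence $\ell-u^2$ is convex in $(x,x')$. The assertion for $\psi$ follows from
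$$u^2-\tfrac12(x-8x')^2+49x'^2=\tfrac12(x+6x')^2.$$
Concavity is proved in the same way. At $z'=0$ we have $d=x-y$, and
$$\begin{aligned}
\partial_{x'}\ell&=-y-4d_+-2(-d)_++3|d|-7x=-8x,\\
\partial_{y'}\ell&=x+2d_++4(-d)_+-3|d|+7y=8y.
\end{aligned}$$
The last two terms of $\psi$ cancel these derivatives. ∎

We use three chains. Each has real variables grouped in *cells* $k=0,1,\dots$, and a function $\Phi_1(\mathbf x)+\Phi_0(\mathbf x,\mathbf y)-\Phi_2(\mathbf y)$ of the full primal and dual vectors. Unspecified terms are zero.

Fix $i\in\{f,x\}$ and $j\in\{g,y\}$. The term $\Phi_0$ is always assigned to $\Psi$. We assign $\Phi_1$ to $f$ if $i=f$, and to $\Psi$ otherwise. Likewise, we assign $\Phi_2$ to $g$ if $j=g$, and $-\Phi_2$ to $\Psi$ otherwise. Put
$$\theta_f=r_x,\quad\theta_x=\kappa_x,\quad\theta_g=r_y,\quad\theta_y=\kappa_y,\qquad C_0=8\big(\operatorname{Lip}(\nabla\psi)+98\big).$$

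Each chain has a rule by which oracle calls *open* variables; all other variables are *closed*. Let $n$ be the largest index of a cell in which a variable can be open within the budget $N$.

**Chain I.** There are no dual variables, cell $k$ is $x_k$, and $\Phi_1=\frac{\kappa_i}{16}\sum_k(x_k-x_{k+1})^2$. Initially $x_0$ is open, and each call to oracle $i$ opens the next variable. Thus $n\le N_i$. There is a symmetric chain for $j$.

**Chain II.** Cell $k$ is $(x_k,y_k)$, and $\Phi_0=\frac m4\sum_k(x_ky_k-x_{k+1}y_k)$. Variables open in the order $x_0,y_0,x_1,\dots$, with $x_0$ open initially. A call to $\nabla_x\Psi$ opens the next variable if it is primal, and a call to $\nabla_y\Psi$ opens it if it is dual. Thus $n\le\min\{N_x,N_y\}$.

**Chain III.** Let $a,b>0$ satisfy $\sqrt{ab}\ge900$ and
$$C_0a\le\theta_i,\qquad C_0b\le\theta_j,\qquad C_0\sqrt{ab}\le m.\tag{11}$$
Set $w=\lfloor\sqrt{\kappa_i/(C_0a)}\rfloor\ge1$ and $w'=\lfloor\sqrt{\kappa_j/(C_0b)}\rfloor\ge1$. Cell $k$ consists of $z_k=(x_k,y_k)$, primal variables $p_{k,1},\dots,p_{k,w-1}$, and $w'-1$ further dual variables. With $p_{k,0}=x_k$ and $p_{k,w}=8x_{k+1}$, define
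$$\Phi_1=\frac w2\sum_k\sum_{l=1}^w(p_{k,l}-p_{k,l-1})^2,\qquad\|\mathbf x\|^2=\frac1a\sum_kx_k^2+\frac1{aw}\sum_k\sum_{l=1}^{w-1}p_{k,l}^2.$$
Define $\Phi_2$ and $\|\mathbf y\|$ in the same way using $b,w'$, and put $\Phi_0=\sum_k\psi(z_k,z_{k+1})$. Thus a primal line and a dual line join $z_k$ to $z_{k+1}$.

Initially $z_0$ is open. If $z_k$ is the last open pair, a call to $i$ opens the next node of its primal line, and a call to $j$ opens the next node of its dual line. When either line reaches its end, all of cell $k$ and the pair $z_{k+1}$ are opened. Other calls open nothing. Thus
$$n\le N_i/w+N_j/w'.$$

We first show that the solutions of these chains decay slowly.

**Lemma 4.2.** *For each chain, one can add a linear function of the initially open variables so that $\Phi_1+\Phi_0-\Phi_2+\frac12\|\mathbf x\|^2-\frac12\|\mathbf y\|^2$ has a stationary point whose cell $k$ is $q^k$ times its cell $0$, with all $x_k,y_k$ positive. Here $0<q<1$, and $\ln(1/q)$ is at most $\sqrt{8/\kappa_i}$, $4/m$ and $450/\sqrt{ab}$ for Chains I, II and III, respectively.*

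*Proof.* The linear function is chosen to satisfy the equations for the initially open variables. Put $\gamma=q^{-1}-q$ and $\zeta=q+q^{-1}-2\ge\ln^2q$. For Chain I, the remaining equations reduce to $\zeta=8/\kappa_i$. For Chain II, they reduce to $y_k=\frac m4(1-q)x_k$ and $\zeta=16/m^2$.

For Chain III, minimize over the inner nodes of a primal line, including their Tikhonov terms. The value is $\frac12(x_k-8x_{k+1})^2+Q(x_k,x_{k+1})$ for a quadratic form $Q$. The Cauchy–Schwarz inequality and linear interpolation give
$$0\le Q(x,x')\le\tfrac{32}a(x^2+x'^2).$$
The minimizing nodes depend linearly on the endpoints. Let $(Q_{st})$ be the Hessian of $Q$, and put
$$\alpha(q)=1/a+Q_{11}+Q_{22}+(q+q^{-1})Q_{12}.$$
Then $\alpha(1)>0$, and $\alpha(q)\le300/a$ on $[2/3,1]$. Eliminating the dual lines gives a function $\beta$ with $\beta(1)>0$ and $\beta(q)\le300/b$. After these eliminations, each $\psi$ has been completed to $\ell$.

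Take $z_k=q^k(X,Y)$ with $X,Y>0$ and $2/3\le q<1$. Both positive parts in (9) vanish near every pair $(z_k,z_{k+1})$. The equations at $z_k$, $k\ge1$, become
$$\alpha(q)=\phi_q(Y/X),\qquad\beta(q)=\phi_q(X/Y),\qquad\phi_q(t):=\gamma t+\zeta\big(7-3|1-t|\big).$$
We have $\phi_q(0)>0$, and the slopes of $\phi_q$ are at least $\gamma-3\zeta\ge1-q$. Hence $t_1=\phi_q^{-1}(\alpha(q))$ and $t_2=\phi_q^{-1}(\beta(q))$ are continuous in $q$, and
$$(t_1)_+(t_2)_+\le\frac{300^2}{ab(1-q)^2}.$$
Both $t_1$ and $t_2$ tend to $+\infty$ as $q\uparrow1$, because $\phi_q\to0$ pointwise. So $(t_1)_+(t_2)_+=1$ for some $q\in[1-300/\sqrt{ab},1)$. Take this $q$, $X=1$ and $Y=t_1$. Finally, $\ln(1/q)\le(1-q)/q\le450/\sqrt{ab}$. ∎

Truncate the chain at $z_J$ (at $x_J$ for Chain I), deleting all terms that contain later variables. Let $\bar{\mathbf z}$ be the restriction of the point in Lemma 4.2. Its residual in the truncated regularized problem tends to $0$ as $J\to\infty$.

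To handle randomized algorithms, we flatten the functions where closed variables are small. For $\delta>0$, choose $c\in(0,1)$ and a smooth $\chi:[0,\infty)\to[0,1]$ such that
$$\chi=0\text{ on }[0,c],\qquad\chi=1\text{ on }[1,\infty),\qquad|t\chi'(t)|+|t^2\chi''(t)|\le\delta.$$
A smooth step function of a sufficiently small multiple of $\ln t$ has these properties.

Let $\vartheta(z)=\chi(\|Az\|/r)$, with $A$ linear and $r>0$. Suppose that $\phi$ has a Lipschitz gradient, and that $|\phi|=O(\|Az\|^2)$ and $\|\nabla\phi\|=O(\|Az\|)$ wherever $cr\le\|Az\|\le r$. The product rule gives
$$\nabla^2(\vartheta\phi)=\vartheta\nabla^2\phi+O(\delta)\quad\text{almost everywhere}.\tag{12}$$
The error constant depends only on $\|A\|$ and the constants in the two bounds. Below, constants in $O(\delta)$ may depend on the truncated chain.

**Lemma 4.3.** *For every small $\delta>0$ there are functions $\hat\Phi_0(\mathbf x,\mathbf y),\hat\Phi_1(\mathbf x),\hat\Phi_2(\mathbf y)$ with Lipschitz gradients, and a number $c_0>0$, with the following properties.*

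*(i) The functions vanish near $0$ and agree with $\Phi_0,\Phi_1,\Phi_2$ near $\bar{\mathbf z}$.*

*(ii) Almost everywhere, up to errors $O(\delta)$,*
$$0\preceq\nabla^2\hat\Phi_1\preceq\tfrac{\kappa_i}2I,\quad0\preceq\nabla^2\hat\Phi_2\preceq\tfrac{\kappa_j}2I,\quad\nabla^2_{\mathbf{xx}}(\hat\Phi_0+\hat\Phi_1)\succeq0,\quad\nabla^2_{\mathbf{yy}}(\hat\Phi_0-\hat\Phi_2)\preceq0,$$
*and the primal, dual and mixed blocks of $\nabla^2\hat\Phi_0$ have norms at most $\theta_i/4$, $\theta_j/4$ and $m/2$.*

*(iii) Suppose that, at an oracle call, the closed arguments of one of these functions have absolute value at most $c_0$. Then its contribution to the answer is supported on variables that are open after the call.*

*Proof.* For $h=1,2,3$, let $\chi_h(s)=\chi(c^{1-h}|s|/\delta)$, where $|s|$ is the Euclidean norm. This function vanishes for $|s|\le c^h\delta$ and equals $1$ for $|s|\ge c^{h-1}\delta$. Take $c_0=c^3\delta/10$.

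In Chain I, replace each square $t^2$ by $\chi_1(t)t^2$. In Chain II, replace each product $xy$ by $\chi_1((x,y))xy$. Property (i) is clear, and (ii) follows from (12). A term whose variables are all closed and small vanishes locally, which gives (iii).

In Chain III, replace $\psi$ by
$$\hat\psi=\chi_1(z')\Big[\psi+49(1-\chi_1(x'))x'^2-49(1-\chi_1(y'))y'^2\Big]+(1-\chi_1(z'))\,\chi_2(z)\,\psi(z,0).$$
In a primal line ending at $8x'$, replace each square $t^2$ by
$$\big[\chi_2(x')+(1-\chi_2(x'))\chi_3(t)\big]t^2.$$
Treat the dual lines in the same way. Since all $x_k,y_k$ are positive at $\bar{\mathbf z}$, property (i) holds for small $\delta$.

We check that (12) applies to every cutoff. This is immediate except for $\chi_1(z')$ and for $\chi_2(x'),\chi_2(y')$. By (10), $\psi(z,z')-\psi(z,0)$ is $O(|z'|^2)$ and has gradient $O(|z'|)$. The function $(1-\chi_2(z))\psi(z,0)$ is supported in $|z|\le c\delta$, so it obeys the same bounds where $|z'|\ge c\delta$. This handles $\chi_1(z')$. Similarly, $(1-\chi_3(t))t^2$ is supported in $|t|\le c^2\delta$, which handles the other two cutoffs.

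Up to $O(\delta)$, Hessians may therefore be computed as if the cutoffs were constant. In particular, $\|\nabla^2\hat\psi\|\le C_0/8$. Each $z_k$ occurs in at most two terms, so the blocks of $\nabla^2\hat\Phi_0$ are bounded in the weighted norms by $C_0a/4$, $C_0b/4$ and $C_0\sqrt{ab}/4$. By (11), these bounds are sufficient. Also,
$$0\preceq\nabla^2\hat\Phi_1\preceq\nabla^2\Phi_1\preceq130aw^2I\preceq\tfrac{\kappa_i}2I.$$

For convexity, consider one term $\hat\psi$ together with its primal line. If $\chi_1(x')=0$, the primal Hessian of $\hat\psi$ is nonnegative by Lemma 4.1. Otherwise $\chi_2(x')=1$. By Cauchy–Schwarz, the line then contributes at least $(\xi-8\xi')^2$ in any direction whose $(x,x')$-components are $(\xi,\xi')$. By Lemma 4.1, $\hat\psi$ contributes at least $-(\xi-8\xi')^2$. The dual estimates are symmetric, so (ii) holds.

If $z'$ is closed and small, then locally $\hat\psi=\chi_2(z)\psi(z,0)$. This is independent of $z'$, and it vanishes if $z$ is also closed and small. The terms in the two lines ending at $z'$ locally equal $\chi_3(t)t^2$, and they vanish when both their nodes are closed and small. Hence $\hat\Phi_0$ has no gradient component on a closed variable, and $\hat\Phi_1,\hat\Phi_2$ can have one only on the next node of the current line. This proves (iii). ∎

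We now hide the variables in random directions.

**Lemma 4.4.** *Let $0<\nu<1$ and $R>0$. Suppose that an algorithm with budget $N$ attains $\|z-z_\mu\|\le\nu R$, with probability at least $1/2$, on every finite-dimensional problem satisfying Assumption 1.1 and $\|z_\mu\|=R$. Then $q^{n+1}\le\nu$ for each chain.*

*Proof.* Fix $J>n$ and a small $\delta$. Give each variable $l$ of the truncated chain its own copy of $\mathbb R^D$, and an independent uniformly distributed unit vector $e_l$ in that copy. Let $\mathcal X,\mathcal Y$ be the sums of the primal and dual copies. Let $U$ be the isometry that sends the $l$-th normalized coordinate vector to $e_l$.

Choose $B$ with $cB>\|\bar{\mathbf z}\|$, and use the functions
$$\big(1-\chi(\tfrac{\|z\|}B)\big)\hat\Phi_0(U^*z),\qquad\big(1-\chi(\tfrac{c\|x\|}B)\big)\hat\Phi_1(U^*x),\qquad\big(1-\chi(\tfrac{c\|y\|}B)\big)\hat\Phi_2(U^*y).$$
The last two cutoff factors equal $1$ wherever the first is nonzero. By (12), the bounds of Lemma 4.3(ii) persist, with errors independent of $D$.

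Assign these functions to $f,g,\Psi$ as prescribed. For a suitable $\delta'=O(\delta)$, add $\delta'\|x\|^2$ to $f$ and $\delta'\|y\|^2$ to $g$. Add $\delta'(\|x\|^2-\|y\|^2)$ and the linear function from Lemma 4.2 to $\Psi$. For small $\delta$, the Hessian bounds show that Assumption 1.1 holds.

By strong monotonicity and Lemma 4.3(i), $\|z_\mu-U\bar{\mathbf z}\|$ becomes arbitrarily small, uniformly in $D$, when we first take $J$ large and then $\delta$ small. The norm $\|z_\mu\|$ does not depend on the vectors $e_l$. A scaling $\phi\mapsto t^2\phi(\cdot/t)$ preserves Assumption 1.1 and makes this norm equal to $R$. After composing the algorithm with this scaling, we may assume that it attains relative accuracy $\nu$ on our problem with probability at least $1/2$.

Each oracle answer consists of a multiple of the primal or dual part of the query, and a combination of the $e_l$. The coefficients depend on the $e_l$ only through their inner products with the query. Define an auxiliary run by deleting from this combination every $e_l$ whose variable is closed after the call.

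Fix $l$, the random seed and all other directions. In the auxiliary run, consider the queries up to and including the one that opens $l$, and also the output if $l$ is never opened. Each of these points depends on $e_l$ only through its inner products with the earlier ones. Orthonormalize their components in the $l$-th copy of $\mathbb R^D$, and pad the list to $N'=1+\sum_hN_h$ vectors.

Given the earlier inner products, the remaining component of $e_l$ is uniform on a sphere in the orthogonal complement. The $N'$ inner products therefore have the law of the first $N'$ coordinates of $e_l$. So the projection of $e_l$ on the span of the list has expected squared norm $N'/D$. For any $\eta>0$ and all sufficiently large $D$, Markov's inequality and a union bound show that these projections have norm at most $\eta$ for all initially closed $l$, with probability at least $3/4$.

On this event, whenever a cutoff factor is nonzero, the closed normalized arguments of the corresponding function are at most $\eta B/c$ in absolute value. For small $\eta$, Lemma 4.3(iii) shows that all deleted components are zero. The auxiliary and true runs then coincide.

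With positive probability, this event occurs and the algorithm succeeds. Let $\Pi$ be the projection on the span of those $e_l$ whose cell index exceeds $n$. The output $z$ satisfies $\|\Pi z\|\le\eta\|z\|$, and hence
$$\|\Pi z_\mu\|\le(\nu+2\eta)\|z_\mu\|.$$
Now let $\eta\to0$, then $\delta\to0$, and then $J\to\infty$. By Lemma 4.2, the ratio $\|\Pi z_\mu\|/\|z_\mu\|$ tends to $q^{n+1}$. ∎

We can now prove the converse of Theorem 3.3.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Let $0<\nu\le e^{-8}$ and $R>0$. Suppose that a randomized algorithm with budget $N$ attains $\|z-z_\mu\|_\mu\le\nu R$, with probability at least $1/2$, on every finite-dimensional problem satisfying Assumption 1.1 and $\|z_\mu\|_\mu=R$. Then $CN/\ln(1/\nu)$ is admissible.*

*Proof.* Put $\lambda=\ln(1/\nu)\ge8$ and $\sigma_h=N_h/(\lambda\sqrt{\kappa_h})$. Every chain has $\ln(1/q)\le4$, so Lemma 4.4 gives $n\ge\lambda/(2\ln(1/q))$. Chains I and II yield
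$$\sigma_h\ge1/6\quad\text{for all }h,\qquad N_x,N_y\ge\lambda m/8.\tag{13}$$
Chain III yields $N_i/w+N_j/w'\ge\lambda\sqrt{ab}/900$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, this implies
$$\frac{\sigma_i}{\sqrt b}+\frac{\sigma_j}{\sqrt a}\ge\frac1{1800\sqrt{C_0}}\tag{14}$$
whenever (11) holds and $\sqrt{ab}\ge900$.

Let $C_1=4000\sqrt{C_0}$, and choose $a=(C_1\sigma_j)^2$ and $b=(C_1\sigma_i)^2$. Then $\sqrt{ab}\ge900$ by (13), and (14) fails. Hence one of the inequalities (11) fails.

Take $C=\sqrt{C_0}\,C_1$. The budget $CN/\lambda$ has ratios $s_h=C\sigma_h$ and satisfies (A0) by (13). For every pair $(i,j)$ we have shown that
$$s_j^2>\theta_i\quad\text{or}\quad s_i^2>\theta_j\quad\text{or}\quad s_is_j>m.$$
If $i=x$, the first alternative gives $s_xs_j>s_x\sqrt{\kappa_x}\ge m$ by (A0). If $j=y$, the second alternative likewise implies the third. The four pairs therefore give (A1)–(A4). ∎

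The two theorems also determine the complexity of the unregularized problem.

**Corollary 4.6.** *Let $0<\varepsilon/R\le\frac12e^{-8}\min\{L_f,L_g,L_x,L_y,M\}$, and define admissibility with $\mu_x=\mu_y=\varepsilon/R$. Consider the problems satisfying Assumption 1.1 that have a saddle point of norm at most $R$.*

*(i) If $N$ is admissible, a deterministic algorithm with budget $\widetilde O(1)N$ attains $\mathcal R\le\varepsilon$ on all of them.*

*(ii) If a randomized algorithm with budget $N$ attains $\mathcal R\le\varepsilon$ with probability at least $1/2$ on every finite-dimensional one, then $C'N$ is admissible, where $C'$ is absolute.*

*Proof.* Admissibility is preserved when $N$ and all of $\kappa_i,r_x,r_y,m$ are multiplied by the same number $t\ge1$.

(i) Use the parameter $\mu'=\varepsilon/(2R)$ for both players. Then $F(z_{\mu'})=-\mu'z_{\mu'}$, and monotonicity gives $\|z_{\mu'}\|\le\|z^*\|$. The map $F$ is Lipschitz with constant $L=L_f+L_g+L_x+L_y+M$. Theorem 3.3 with $\nu=\mu'/L$ gives
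$$\mathcal R(z)\le2\mu'\|z^*\|\le\varepsilon.\tag{15}$$

(ii) Halve all the constants in Assumption 1.1, and use the parameter $\mu'=e^8\varepsilon/R$. Moving the Tikhonov terms into $\Psi$ gives a problem with the original constants and the unique saddle point $z_{\mu'}$. For this problem, $\mathcal R(z)\le\varepsilon$ implies $\|z-z_{\mu'}\|\le e^{-8}R$. Apply Theorem 4.5 to the problems with $\|z_{\mu'}\|=R$, and then rescale with $t=2e^8$. ∎

**Corollary 4.7.** *In the setting of Corollary 4.6, allow arbitrary finite $N_x,N_y$. The least sufficient value of $N_f+N_g$ is at least a positive absolute constant times (3), and at most $\widetilde O(1)$ times (3).*

*If $\rho_x\rho_y=0$, then for each large $k$ one can compute a point $z_k=(x_k,y_k)$, using $k(\ln k)^{O(1)}$ evaluations of $\nabla f$ and $\nabla g$, such that*
$$z_k\to z^*\text{ strongly},\qquad\mathcal R(z_k)=O(k^{-2}),\qquad\mathcal L(x_k,y^*)-\mathcal L(x^*,y_k)=o(k^{-2}).$$

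*Proof.* Let $G^2=\min\{\kappa_fr_y,\ \kappa_gr_x,\ m\sqrt{\kappa_f\kappa_g}\}$. Condition (A0) gives $N_f+N_g\ge\sqrt{\kappa_f}+\sqrt{\kappa_g}$, and each alternative in (A4) gives $N_f+N_g\ge G$. Conversely, the choice $N_f=N_g=\sqrt{\kappa_f}+\sqrt{\kappa_g}+G$ and $s_x=s_y=m$ is admissible. Corollary 4.6 proves the first assertion.

If $\rho_x\rho_y=0$, then $G=0$. Apply Theorem 3.3 with $\mu_x=\mu_y=k^{-2}$ and $\nu=k^{-2}/L$. The residual estimate follows as in (15). For a maximally monotone operator $F$ with a zero, the zero of $F+tI$ converges strongly to its minimum-norm zero as $t\downarrow0$ [25, Theorem 23.44]. Hence $z_k\to z^*$. The gap lies between $0$ and $\mathcal R(z_k)\|z_k-z^*\|$, which gives the last estimate. ∎

**Remark 1.** Suppose that $M^2\ge\rho_x\rho_y$. Then the first alternative in (A4) implies one of the other two. In the setting of Corollary 4.6, (A4) becomes
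$$N_f\ge\sqrt{L_f\rho_y}\,\frac R\varepsilon\qquad\text{or}\qquad N_g\ge\sqrt{L_g\rho_x}\,\frac R\varepsilon.$$
Either player can keep the accelerated count, but the other must then pay the full price of the opposite defect. If $L_x=L_y=M$, the minimal counts $N_x=N_y=MR/\varepsilon$ already satisfy (A1)–(A3). Up to logarithms, the savings in $\nabla f$ and $\nabla g$ then require no additional evaluations of $\nabla\Psi$.

**Remark 2.** The lower bounds are worst-case statements for couplings accessed through their gradients, and the dimension grows with the budget. They do not assert hardness for a particular explicitly known coupling, such as the examples in [1]. We have not determined whether the powers of $\ln\Lambda$ in Theorem 3.3 can be removed.

## References

[1] H.-l. Li, Y.-b. Xiao: Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems. arXiv:2610.39133.

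[2] X. Zeng, J. Lei, J. Chen: Dynamical primal-dual Nesterov accelerated method and its application to network optimization. IEEE Trans. Autom. Control 68 (2023).

[3] X. He, R. Hu, Y.-P. Fang: A second order primal-dual dynamical system for a convex-concave bilinear saddle point problem. Appl. Math. Optim. 89 (2024).

[4] X. He, Y.-P. Fang: Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms. arXiv:2606.18724.

[5] X. He: Accelerated primal-dual dynamical systems for convex optimization with nonlinear inequality constraints. arXiv:2609.01415.

[6] R. I. Boţ, E. R. Csetnek, D.-K. Nguyen: Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time. Found. Comput. Math. 25 (2025).

[7] Y. Chen, G. Lan, Y. Ouyang: Accelerated schemes for a class of variational inequalities. Math. Program. 165 (2017).

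[8] G. Lan, Y. Ouyang: Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996.

[9] E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, A. Gasnikov: Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv:2307.12946.

[10] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, A. Gasnikov: Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656.

[11] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari: Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.

[12] Y. Wang, J. Li: Improved algorithms for convex-concave minimax optimization. NeurIPS (2020); arXiv:2006.06359.

[13] J. Zhang, M. Hong, S. Zhang: On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program. 194 (2022).

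[14] Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

[15] R. Luo, A. Rodomanov, S. U. Stich: Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.

[16] O. Güler: New proximal point algorithms for convex minimization. SIAM J. Optim. 2 (1992).

[17] T. Lin, C. Jin, M. I. Jordan: Near-optimal algorithms for minimax optimization. COLT (2020).

[18] G. Lan, Y. Li: A novel catalyst scheme for stochastic minimax optimization. arXiv:2311.02814.

[19] N. Doikov, Y. Nesterov: Contracting proximal methods for smooth convex optimization. SIAM J. Optim. 30 (2020).

[20] Y. Nesterov: Excessive gap technique in nonsmooth convex minimization. SIAM J. Optim. 16 (2005).

[21] M. V. Solodov, B. F. Svaiter: A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7 (1999).

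[22] Y. Nesterov: Lectures on Convex Optimization, 2nd edn. Springer (2018).

[23] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford: Lower bounds for finding stationary points II: first-order methods. Math. Program. 185 (2021).

[24] B. Woodworth, N. Srebro: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016).

[25] H. H. Bauschke, P. L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017).
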